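# A Twisted Irrelevant Parameter Breaks the 4/3 Scaling Law for Optimal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior that maximizes the information learned about a Gaussian mean in an interval of length $L$ has of order $L^{4/3}$ atoms. Abbott and Machta, who predicted this law, expected it to survive the addition of a parameter too short to be measured. We show that it need not. Widen the interval into a ribbon in $\mathbb R^3$ of half-width $\varepsilon\le 1/2$, twisted at a fixed rate, and keep unit Gaussian noise. The capacity $I$ rises by at most $\varepsilon^2/2$, but the finite number $K$ of atoms becomes at least $cL^2/\log^2(L/\varepsilon)$. The law therefore fails as $L\to\infty$ whenever $\log(1/\varepsilon)=o(L^{1/3})$. For ribbons with suitably corrugated analytic edges we prove matching upper and lower bounds, and every slope $\zeta\in[1/2,1]$ occurs in $I\sim\zeta\log K$. With more data dimensions, and twist rates growing with $L$, one irrelevant parameter can make $K$ exceed any prescribed power of $L$.

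## 1 Introduction

An experiment is a noisy channel from parameters $\theta\in\Theta$ to data $X$. The prior $p_\star(\theta)$ that maximizes the mutual information $I(X;\Theta)$ is often concentrated on a finite number $K$ of points. Abbott and Machta [1] argued that for one parameter of large Fisher length $L$,
$$K\asymp L^{4/3},\qquad I\sim\zeta\log K,\qquad \zeta=3/4. \tag{1}$$
They also considered two parameters with lengths $L_1\lesssim1\ll L_2$. The short one is then called irrelevant, and they predicted that (1) holds with $L=L_2$.

Here we test that prediction on a twisted ribbon. The parameters are $(t,s)$, and the data $(x,y)\in\mathbb R\times\mathbb R^2$ are
$$(x,y)=\big(t,\;s\,\mathbf e(t)\big)+Z,\qquad \mathbf e(t)=(\cos\omega t,\sin\omega t),\qquad 0\le t\le L,\quad |s|\le a(t), \tag{2}$$
where $Z$ is standard Gaussian. The Fisher metric is $(1+\omega^2s^2)\,dt^2+ds^2$, so a narrow ribbon is almost a flat strip. Its axis $s=0$ is the Gaussian model of [1].

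The extra parameter adds at most $\max a^2/2$ to the capacity, because $I(x,y;\Theta)\le I(x;\Theta)+I(y;\Theta)$ and $I(y;\Theta)\le\mathbb E s^2/2$. For $\omega=0$ and constant $a\le1/2$ the problem factorizes, and $K$ is twice its value on the axis. Any twist changes this. Throughout, $K$ is the cardinality of the support of $p_\star$.

**Theorem 1.** *For every $\omega>0$ there is $c>0$ with the following property. If $a\equiv\varepsilon\in(0,1/2]$ and $L\ge2$, then $K$ is finite and*
$$K\ \ge\ \frac{c\,L^2}{\log^2(L/\varepsilon)}. \tag{3}$$

Letting the width vary allows us to determine the order of $K$ exactly.

**Theorem 2.** *Fix $\omega>0$, $0<\varepsilon\le1/2$ and $1\le\kappa\le2$. There is a real-analytic function $a:[0,\infty)\to[\varepsilon/2,3\varepsilon/2]$, independent of $L$, such that as $L\to\infty$,*
$$K\asymp L^\kappa\quad(\kappa<2),\qquad K\asymp L^2/\log^2L\quad(\kappa=2).$$
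*Moreover $I=\log L+O(1)$, so $I\sim\zeta\log K$ with $\zeta=1/\kappa$.*

The same two parameters can also be observed through more data. Take $y\in\mathbb C^d=\mathbb R^{2d}$ and
$$\mathbf e(t)=d^{-1/2}\big(e^{i\omega_1t},\dots,e^{i\omega_dt}\big). \tag{4}$$

**Theorem 3.** *Fix $d\ge1$ and $A\ge d+1$. Let $\omega_j=\lceil L\rceil^j$ and $a\equiv L^{-A}$. The Fisher metric is then $(1+O(L^{-2}))\,dt^2+ds^2$. For large $L$, $K$ is finite and*
$$K\ \ge\ c_{d,A}\,L^{4/3}\big(L^{2/3}/\log L\big)^d .$$

Informally, the mechanism is demodulation. On a line, a comb of atoms with wavenumber $q$ costs entropy of about $e^{-q^2}$. On the ribbon, the $n$th angular harmonic of $y$ sees the prior multiplied by $e^{in\omega t}$. This shifts $q$ to $q-n\omega$, at a price of roughly $\varepsilon^{2n}/n!$. Taking $n\approx q/\omega$ shows that a fine comb is far more visible than it was, so the optimum needs many more atoms to flatten its output.

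Section 2 places these results among earlier ones. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3.

## 2 Prior Work

Smith [2] proved that the optimal input of the Gaussian channel on an interval has finite support. Mattingly, Transtrum, Abbott and Machta [3] proposed such priors as a means of model selection, since they move to the boundary along irrelevant directions. The law (1) was observed numerically there and derived heuristically in [1].

On the interval, the law has since been established. Dytso, Yagli, Poor and Shamai [4] proved $L\lesssim K\lesssim L^2$. Wang, Barletta and Dytso [5] raised the lower bound to $L\sqrt{\log L}$, and Firdaus, Barletta and Dytso [6] raised it to $L^{4/3}$. Li [7] obtained
$$K\sim\frac3{4\pi}\Big(\frac{3\pi}2\Big)^{1/3}\Big(\frac L2\Big)^{4/3},$$
and reports the same result by Fan, Zou, Gao and Wang. This settles the untwisted strip too.

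In higher dimensions, a continuous symmetry can force infinite support, as it does for a disc [8]. Our examples have finite support, and it is the exponent that changes. We know of no earlier result in which an irrelevant parameter does this.

The plan of our lower bound is that of [6], and it also appears in [7]. One tests the optimality condition against a weight, bounds a commutator, and then bounds single atoms with a Fejér kernel. Counting atoms from above as zeros of an analytic function follows [4]. The main new ingredient is Lemma 6, which shows that twisting makes the commutator logarithmic, and which controls the nonlinearity in the transverse data. The proofs below do not rely on the results of [4–7].

## 3 Derivation

We work with the general direction field (4), assuming that all $\omega_j$ are integer multiples of some $\omega>0$. The half-width is continuous, with $\varepsilon/2\le a\le3\varepsilon/2$ and $\varepsilon\le1/2$. Unless we say otherwise, the positive constants $c,C$ depend only on $d$ and $\omega$, and $L$ exceeds such a constant.

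We write $\phi$ for the standard Gaussian density in any dimension, $r=|y|$, and $D(x)=\operatorname{dist}(x,[0,L])$. Our Fourier convention is $\hat\sigma(k)=\int e^{-ikt}d\sigma(t)$.

### Reduction to the edges

An optimal prior exists by compactness. It is unique, because entropy is strictly concave and Gaussian convolution is injective. It is therefore symmetric under $s\to-s$. We use the standard optimality condition [2, 9]: the relative entropy of $p(\cdot|\theta)$ from the optimal output is at most the capacity on $\Theta$, with equality on the support of $p_\star$.

The average of the outputs at $(t,s)$ and $(t,-s)$ is
$$p_s(x,y|t)=\phi(x-t)\,\phi(y)\,e^{-s^2/2}\cosh\big(s\,y\cdot\mathbf e(t)\big).$$
Let $f_0=\int_{\mathbb R}p_\varepsilon(\cdot|t)\,dt$. For each $x$ this is a probability density in $y$, and $c\phi(y)\le f_0\le e^r\phi(y)$. A shift of $t$ is equivalent to a shift of $x$ together with a rotation of $y$. Hence $h_0=-\int p_\varepsilon(\cdot|t)\log f_0$ is independent of $t$, and it is $O(1)$.

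Let $F$ be $M$ times the optimal output density, and define
$$G(t,s)=h_0+\mathbb E\log F\big((t,s\,\mathbf e(t))+Z\big),\qquad g(t)=G(t,a(t)).$$
We choose $M$ so that $\min_\Theta G=0$. Then $G$ vanishes on the support of $p_\star$, and $I=\log M+O(1)$.

The Hessian of $\log F$ is the posterior covariance of the mean, minus the identity. In a transverse direction that variance is at most $\max a^2\le9/16$. Thus $-1\le\partial_s^2G\le-7/16$. Since $G$ is even in $s$,
$$-s\le\partial_sG(t,s)\le-\tfrac7{16}s\qquad(t\in\mathbb R,\ s\ge0). \tag{5}$$
So the prior lives on the edges $s=\pm a(t)$. Let $\mu$ be $M$ times its $t$-marginal. Then $K=2|\operatorname{supp}\mu|$, $F=\int p_{a(t)}(\cdot|t)\,d\mu(t)$, and
$$g\ge0\ \text{ on }[0,L],\qquad g=0\ \text{ on }\operatorname{supp}\mu. \tag{6}$$

We have $c\le F/[\phi(y)\,(\phi*\mu)(x)]\le e^r$. Therefore $g(t)=\mathbb E\log(\phi*\mu)(t+Z_0)+O(1)$, where $Z_0$ is a standard normal variable. If $a$ is constant, then $g$ is entire and tends to $-\infty$ as $t\to\infty$. In that case (6) shows that $K$ is finite.

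At $t\in\operatorname{supp}\mu$, insert $(\phi*\mu)(t+z)\ge\mu([t-1,t+1])\,\phi(|z|+1)$ into $g(t)=0$. This bounds the mass of every unit interval. At any $t\in[0,L]$, Jensen's inequality and $g(t)\ge0$ give $(\phi*\phi*\mu)(t)\ge c$. Together these yield a constant $R_0$ such that
$$\mu([t,t+1])\le C\quad(t\in\mathbb R),\qquad \mu([t-R_0,t+R_0])\ge c\quad(t\in[0,L]). \tag{7}$$
Consequently $M\asymp L$, $I=\log L+O(1)$ and $K\ge cL$. Also,
$$c\,e^{-(D(x)+R_0)^2/2}\le(\phi*\mu)(x)\le C,\qquad |\log F|\le C\big(1+r^2+D(x)^2\big). \tag{8}$$

### Ripples

Put $b_y(t)=\cosh(\varepsilon\,y\cdot\mathbf e(t))$. For a signed measure $\sigma$ whose variation on unit intervals is bounded, define
$$T\sigma(x,y)=\frac{\phi*(b_y\sigma)(x)}{\phi*b_y(x)},\qquad\text{so that}\quad f_0\,T\sigma=\int p_\varepsilon(\cdot|t)\,d\sigma(t).$$
Let $\nu=\mu-dt$, where $dt$ is Lebesgue measure on all of $\mathbb R$. The ripple is $w=T\nu=T\mu-1$, and we set $u=\log(1+w)$. Since $1\le b_y\le e^{\varepsilon r}$, (8) gives
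$$|u|\le C\big(1+D(x)^2\big)+\varepsilon r,\qquad |w|\le Ce^{\varepsilon r}. \tag{9}$$
We measure functions of the data in the norms $\|v\|_\rho^2=\iint v^2\rho(x)f_0\,dx\,dy$, and omit $\rho$ when it equals $1$.

The function $b_y$ is positive and has period $2\pi/\omega$. Call its mean $\bar b_y$. A periodized Gaussian is bounded above and below, so
$$c\,\bar b_y\le\phi*b_y\le C\,\bar b_y. \tag{10}$$
By rotation invariance,
$$\int b_y(t)\,b_y(t')\,\frac{\phi(y)}{\bar b_y}\,dy=\sum_{n\in\mathbb Z}c_ne^{in\omega(t-t')},\qquad c_n=c_{-n}\ge0,\qquad\sum_nc_n\le C.$$
Here $c_n$ is the integral, against $\phi(y)/\bar b_y$, of the squared modulus of the $n$th Fourier coefficient of $b_y$. For a finite measure $\sigma$ and a Schwartz function $\psi$, Plancherel's theorem and (10) give
$$\Big\|\frac{\psi*(b_y\sigma)}{\phi*b_y}\Big\|^2\asymp\int|\hat\sigma(k)|^2\sum_nc_n|\hat\psi(k-n\omega)|^2\,dk. \tag{11}$$
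Two symbols will matter:
$$S(k)=\sum_nc_ne^{-(k-n\omega)^2},\qquad S_2(k)=\sum_nc_n(k-n\omega)^2e^{-(k-n\omega)^2}.$$

Next we make the demodulation precise. Let $n\in\mathbb Z^d$, with $|n|=\sum|n_j|$ even, and write $n\cdot\boldsymbol\omega=\sum n_j\omega_j$. Set $Y_n(y)=\prod y_j^{n_j}$, where $y_j^{n_j}$ means $\bar y_j^{|n_j|}$ if $n_j<0$. This polynomial is even and harmonic, so
$$\int Y_n\,T\sigma\,f_0\,dy=(\varepsilon/\sqrt d)^{|n|}\,\phi*(e^{in\cdot\boldsymbol\omega t}\sigma)(x).$$
Gaussian moment bounds give $\int|Y_n|^2f_0\,dy\le(C(1+|n|))^{|n|}$. By Cauchy–Schwarz,
$$\big|\phi*(e^{in\cdot\boldsymbol\omega t}\sigma)(x)\big|^2\le\Big(\frac{C(1+|n|)}{\varepsilon^2}\Big)^{|n|}\int(T\sigma)^2f_0\,dy. \tag{12}$$

### Decay of the ripple

The next estimate assumes three conditions, involving numbers $\Lambda\ge2$ and $B\ge1$:

1. $|a(t)-\varepsilon|\le e^{-\Lambda}$ for $t\in[L/8,L]$.
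2. $\int(u^2+w^2)f_0\,dy\le C\int uw\,f_0\,dy+Ce^{-\Lambda}$ for every $x\in[0,L]$.
3. $\int(S_2-B^2S)_+\,dk\le Ce^{-\Lambda}$.

**Proposition 4.** *There is $c_0\in(0,1)$, depending only on $d$, $\omega$ and the constants in conditions 2 and 3, with the following property. Suppose that conditions 1–3 hold and $\Lambda B\le c_0L/4$. For $t_0\in[L/2,3L/4]$, put $\alpha=c_0/B$ and $\chi(t)=\operatorname{sech}\alpha(t-t_0)$. Then*
$$\|T(\chi\nu)\|^2\le CB^5e^{-\Lambda}.$$

*Proof.* Write $\sigma=\chi\nu$, $v=T\sigma$ and $R=w-v/\chi(x)$. Note that $\Lambda\le\alpha L/4\le L$.

*The commutator.* Since $\nu=\cosh(\alpha(t-t_0))\,\sigma$, we have $R=\frac12\sum_\pm\rho_\pm R_\pm$, where
$$\rho_\pm(x)=e^{\pm\alpha(x-t_0)},\qquad R_\pm=\frac1{\phi*b_y}\int\phi(x-t)\big(e^{\pm\alpha(t-x)}-1\big)b_y(t)\,d\sigma(t).$$
The inequality $\chi\rho_\pm^2\le2\rho_\pm$ gives $\|R\|_\chi^2\le\sum_\pm\|R_\pm\|^2_{\rho_\pm}$.

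Set $\sigma_\pm=\rho_\pm^{1/2}\sigma$ and $\psi_\pm(z)=e^{\pm\alpha z/2}\phi(z)$. Then
$$\rho_\pm^{1/2}v=\frac{\psi_\pm*(b_y\sigma_\pm)}{\phi*b_y},\qquad \rho_\pm^{1/2}R_\pm=\frac{(\psi_\mp-\psi_\pm)*(b_y\sigma_\pm)}{\phi*b_y}.$$
We have $\hat\psi_\pm(\xi)=e^{\alpha^2/8-\xi^2/2\mp i\alpha\xi/2}$, so $|\hat\psi_+-\hat\psi_-|\le\alpha|\xi|\,|\hat\psi_\pm|$. Also $|\hat\sigma_\pm|\le C/\alpha$ by (7). Now (11) and condition 3 give
$$\|R_\pm\|^2_{\rho_\pm}\le C\alpha^2\int|\hat\sigma_\pm|^2S_2\,dk\le C\alpha^2B^2\|v\|^2_{\rho_\pm}+Ce^{-\Lambda}.$$
Summing, $\|R\|_\chi\le Cc_0\|v\|_{1/\chi}+Ce^{-\Lambda/2}$. Moreover $\|v\|_{1/\chi}\le\|w\|_\chi+\|R\|_\chi$, and all these norms are finite. For small $c_0$ it follows that
$$\|R\|_\chi\le Cc_0\|w\|_\chi+Ce^{-\Lambda/2},\qquad \|v\|\le\|v\|_{1/\chi}\le2\|w\|_\chi+Ce^{-\Lambda/2}. \tag{13}$$

*Removing the variation in width.* Put $\tilde F=f_0(1+w)=\int p_\varepsilon\,d\mu$ and
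$$\tilde g(t)=\int p_\varepsilon(\cdot|t)\,u=h_0+\int p_\varepsilon(\cdot|t)\log\tilde F.$$
By (9), $|\tilde g|\le C(1+D(t)^2)$. We claim that
$$|\tilde g-g|\le Ce^{-\Lambda}\quad\text{on }J=[L/4,L]. \tag{14}$$
If $a\equiv\varepsilon$, the two functions coincide. In general $|\partial_s\log p_s|\le1+r$ for $0\le s\le1$, so $|\log F-\log\tilde F|\le1+r$ everywhere.

Suppose $x\ge3L/16$ and $r\le L$. Then $x-L/8\ge D(x)+L/16$. By (8), the part of $\mu$ in $[0,L/8)$ supplies a fraction at most $CLe^{L-cL^2}\le e^{-L}$ of either $F$ or $\tilde F$. Condition 1 applies to the rest, and gives $|\log F-\log\tilde F|\le C(1+r)e^{-\Lambda}$.

For $t\in J$, the remaining data contribute at most $Ce^{-cL^2}$ to the integral against $p_\varepsilon(\cdot|t)$. Hence $|\tilde g(t)-G(t,\varepsilon)|\le Ce^{-\Lambda}$. Finally, $|G(t,\varepsilon)-g(t)|\le e^{-\Lambda}$ by (5). This proves (14).

*Optimality.* By (6) and (14), the contribution of $J$ to $\int\tilde g\,d\sigma=\int\tilde g\chi\,d\mu-\int\tilde g\chi\,dt$ is at most $Ce^{-\Lambda}/\alpha$. The contribution of its complement is at most $C\alpha^{-3}e^{-\alpha L/4}$. By Fubini's theorem,
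$$\iint\chi\,u\,(w-R)\,f_0=\iint uv\,f_0=\int\tilde g\,d\sigma\le C\alpha^{-3}e^{-\Lambda}.$$
Use condition 2 for $x\in[0,L]$ and (9) for other $x$. Since $uw\ge0$ everywhere, we obtain
$$\|u\|_\chi^2+\|w\|_\chi^2\le C\|u\|_\chi\|R\|_\chi+C\alpha^{-5}e^{-\Lambda}.$$
Insert (13) and fix $c_0$ small enough to absorb the product. Then $\|w\|_\chi^2\le CB^5e^{-\Lambda}$, and the second part of (13) completes the proof. ∎

### Counting atoms

**Lemma 5.** *Assume the hypotheses of Proposition 4. Let $Q>0$ and the integer $N\ge1$ satisfy $|2m\cdot\boldsymbol\omega|\ge Q$ for all nonzero $m\in\mathbb Z^d$ with $\max|m_j|<N$. Then for $t_0\in[L/2,3L/4]$,*
$$\mu(\{t_0\})\le\frac{2\pi}{QN^d}+CQ^{-1/2}e^{Q^2/2}\Big(\frac{CN}{\varepsilon^2}\Big)^{dN}B^{5/2}e^{-\Lambda/2}. \tag{15}$$

*Proof.* Consider the test function
$$\Phi(t)=\Phi_0(t)\prod_{j=1}^d\Big(\frac{\sin N\omega_jt}{N\sin\omega_jt}\Big)^2,\qquad\Phi_0(t)=\Big(\frac{\sin(Qt/2)}{Qt/2}\Big)^2.$$
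The product over $j$ is a convex combination of the exponentials $e^{2im\cdot\boldsymbol\omega t}$ with $\max|m_j|<N$. The coefficient of $m=0$ is $N^{-d}$. Since $\hat\Phi_0(k)=\frac{2\pi}Q(1-|k|/Q)_+$, the separation hypothesis gives $\int\Phi=2\pi/(QN^d)$.

We have $\Phi\ge0$, $0\le\chi\le1$ and $\Phi(0)=\chi(t_0)=1$. With $\sigma=\chi\nu$, therefore,
$$\mu(\{t_0\})\le\int\Phi(t-t_0)\chi\,d\mu\le\frac{2\pi}{QN^d}+\Big|\int\Phi(t-t_0)\,d\sigma\Big|.$$
For any finite measure $\sigma'$, Plancherel's theorem gives
$$\Big|\int\Phi_0(t-t_0)\,d\sigma'\Big|\le(2\pi/Q)^{1/2}e^{Q^2/2}\|\phi*\sigma'\|_{L^2}.$$
Apply this to each $\sigma'=e^{2im\cdot\boldsymbol\omega t}\sigma$. Then use (12), integrated over $x$, and Proposition 4. ∎

By (7), $\mu([L/2,3L/4])\ge cL$. So whenever the right side of (15) is at most $C/(QN^d)$, we have
$$K\ge cLQN^d. \tag{16}$$

### The effect of twisting

Now let $d=1$ and $\omega_1=\omega$.

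**Lemma 6.** *Conditions 2 and 3 hold for every $\Lambda\ge2$, with $B=C\log(\Lambda/\varepsilon)$ and with constants depending only on $\omega$.*

*Proof.* In polar coordinates $y=re^{i\vartheta}$,
$$b_y(t)=\sum_{n\text{ even}}\mathcal I_n(\varepsilon r)\,e^{in(\vartheta-\omega t)},\qquad\bar b_y=\mathcal I_0(\varepsilon r),$$
where $\mathcal I_n=\mathcal I_{-n}$ is the modified Bessel function. For integers $n\ge0$ and for $z>0$, it increases in $z$, decreases in $n$, and satisfies [10]
$$\mathcal I_n(z)-\mathcal I_{n+2}(z)=\frac{2(n+1)}z\,\mathcal I_{n+1}(z),\qquad \mathcal I_n(z)\le\frac{(z/2)^n}{n!}\,\mathcal I_0(z). \tag{17}$$
The last inequality follows termwise from the power series.

*Condition 3.* Put $\tilde c_n=\int\mathcal I_n(\varepsilon r)^2\,\mathcal I_0(\varepsilon r)^{-1}\phi(y)\,dy$. Then $c_n=\tilde c_n$ for even $n$, and $c_n=0$ for odd $n$.

By monotonicity in $z$, the region $r\le1$ contributes at most a constant times as much to $\tilde c_n$ as the region $1\le r\le2$. For $r\ge1$, the recurrence gives $\mathcal I_n(\varepsilon r)\le(2n+3)\varepsilon^{-1}\mathcal I_{n+1}(\varepsilon r)$. Hence
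$$\tilde c_{n+1}\le\tilde c_n\le C(n+1)^2\varepsilon^{-2}\,\tilde c_{n+1}\qquad(n\ge0). \tag{18}$$

Fix $k\ge0$, and let $n_0$ be the even integer with $n_0\omega\le k<(n_0+2)\omega$. Then $S(k)\ge e^{-4\omega^2}c_{n_0}$. Write $\xi_n=k-n\omega$ and $\ell=\log((2+k)/\varepsilon)$.

If $|n|\ge n_0$, then $c_n\le c_{n_0}$. Otherwise we apply (18) $n_0-|n|$ times, and $n_0-|n|\le|\xi_n|/\omega$. In both cases
$$c_n\le c_{n_0}e^{C_1\ell|\xi_n|}$$
for a constant $C_1$. The terms of $S_2(k)$ with $|\xi_n|\ge2C_1\ell$ therefore sum to at most $c_{n_0}\sum_n\xi_n^2e^{-\xi_n^2/2}\le CS(k)$. The others sum to at most $(2C_1\ell)^2S(k)$. Both symbols are even, so $S_2\le B^2S$ for $|k|\le\Lambda$.

For the remaining wavenumbers, (17) gives
$$\sum_nc_ne^{|n|\omega}\le2\int\exp\big(re^{\omega/2}+r\big)\phi(y)\,dy\le C.$$
Thus $\int e^{|k|}S_2\,dk\le C$, and $\int_{|k|>\Lambda}S_2\,dk\le Ce^{-\Lambda}$.

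*Condition 2.* Fix $x\in[0,L]$. Put $\mathcal N^2=\int w^2f_0\,dy$ and $W_n=\phi*(e^{-in\omega t}\nu)(x)$. By (10) and (17),
$$|w(x,y)|\le C\sum_{n\text{ even}}\frac{(\varepsilon r/2)^{|n|}}{|n|!}\,|W_n|.$$
We have $|W_n|\le C$ by (7). For $|n|>2r$, the coefficient of $|W_n|$ is at most $(e/4)^{|n|}$. So there is a constant $n_1$ such that the terms with $|n|>n_1+2r$ contribute at most $1/4$.

For the other terms use (12), whose powers of $\varepsilon$ cancel those above. This gives
$$|w|\le\tfrac14+\mathcal N\,E(r),\qquad E(r)=\exp\big(C(1+r)\log(2+r)\big).$$
Where $|w|>1/2$ we have $4\mathcal NE(r)\ge1$, so (9) gives $u^2+w^2\le Ce^{2r}E(r)^2\mathcal N^2$. The function $e^{3r}E(r)^2\phi(y)$ is integrable. We can therefore choose a constant $r_0$ with
$$\int_{r>r_0,\ |w|>1/2}(u^2+w^2)f_0\,dy\le\tfrac12\mathcal N^2.$$
On the complementary set $|u|$ is bounded by a constant, so $u^2+w^2\le Cuw$. Add the two estimates and absorb $\frac12\mathcal N^2$ into the left side. ∎

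**Corollary 7.** *Let $d=1$. There is $c_1\in(0,1)$ such that, if $\Lambda\ge2$, $\Lambda\log(\Lambda/\varepsilon)\le c_1L$ and condition 1 holds, then*
$$K\ge cL\Lambda/\log(\Lambda/\varepsilon).$$

*Proof.* Lemma 6 lets us apply Lemma 5. Take $Q=2\omega$ and $N=\lfloor c'\Lambda/\log(\Lambda/\varepsilon)\rfloor$, with $c'\le1$ small. If $N=0$, the bound $K\ge cL$ suffices. Otherwise $(CN/\varepsilon^2)^N\le e^{\Lambda/8}$ and $B\le C\Lambda$. The second term of (15) is then at most $C\Lambda^{5/2}e^{-3\Lambda/8}\le C/N$, and (16) applies. ∎

*Proof of Theorem 1.* Finiteness was shown after (6). Condition 1 is automatic, so apply Corollary 7 with $\Lambda=c_1L/\log(L/\varepsilon)$. If $\Lambda<2$ or $L$ is bounded, (3) follows from $K\ge1$ after decreasing $c$. ∎

## 4 Extensions

### Corrugated edges

To prove Theorem 2 we corrugate the edges. The corrugation is too weak to spoil Corollary 7, but too fine for the optimizer to cancel.

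Define a local wavenumber by
$$q(t)=q_*(t+t_*)^{\kappa-1}\quad(\kappa<2),\qquad q(t)=q_*\frac{t+t_*}{\log^2(t+t_*)}\quad(\kappa=2).$$
Then set
$$H=\frac{\log q}{2\omega},\qquad h=e^{-40}H,\qquad\delta=e^{-8qh},\qquad\Psi(t)=\int_0^tq,\qquad a=\varepsilon+\delta\cos\Psi.$$
We first choose $q_*$ large in terms of $\omega$ and $\varepsilon$. We then choose $t_*$ so large that the following hold for all $t\ge0$:

- $q$ is nondecreasing, $q\ge q_*$, and $\delta\le\varepsilon/2$.
- On the complex disc $|z-t|\le3h(t)$, the functions $q$ and $h$ are holomorphic. Both $q(z)/q(t)$ and $q(z)h(z)/(q(t)h(t))$ lie within $1/10$ of $1$.

This is possible because $h(t)/(t+t_*)\to0$ uniformly in $t$ as $t_*\to\infty$. The constants of Section 3 do not depend on these choices. We show that $K\asymp Lq(L)$, where the implied constants may depend on all the fixed parameters.

*Lower bound.* For $\kappa=1$ this is $K\ge cL$. For $\kappa>1$, take $\Lambda$ to be a small constant times $q(L)\log q(L)$. For large $L$, condition 1 holds. So does $\Lambda\log(\Lambda/\varepsilon)\le c_1L$, because $q(L)=O(L/\log^2L)$. Corollary 7 gives $K\gtrsim Lq(L)$.

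*Upper bound.* Fix $t\in[0,L]$, and let $q,h,H$ denote their values at $t$. For complex $m$ we have $|\phi(X-m)|=e^{|\operatorname{Im}m|^2/2}\phi(X-\operatorname{Re}m)$. Together with (8), this shows that $G$ is entire in both variables.

If $|\operatorname{Im}z|\le H$ and $s\in\mathbb C$ has $|s|\le1$, then $|s\,\mathbf e(z)|^2\le\cosh2\omega H\le q$. Hence
$$|G(z,s)|\le e^{Cq}\qquad\text{for }|s|\le1,\quad|\operatorname{Im}z|\le H,\quad D(\operatorname{Re}z)\le2H. \tag{19}$$

We claim that some $t'\in[t,t+h]$ has $|g(t')|\ge e^{-10qh}$. Suppose not. This interval contains $n+1$ consecutive points $t_j$ with $\Psi(t_j)=j\pi$, where $n\ge qh/4$. At these points $\delta(t_j)\ge e^{-9qh}$. By (5) and the mean value theorem,
$$G(t_j,\varepsilon)=g(t_j)+(-1)^j\beta_j\,\delta(t_j),\qquad\beta_j\ge7\varepsilon/32.$$
For large $q_*$, the values $G(t_j,\varepsilon)$ therefore alternate in sign and have modulus at least $c\varepsilon e^{-9qh}$. In particular $G(\cdot,\varepsilon)$ has $n$ zeros in the interval.

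Cauchy's estimate and (19) bound its $n$th derivative there by $n!\,H^{-n}e^{Cq}$. The remainder formula for interpolation at the $n$ zeros gives
$$|G(\cdot,\varepsilon)|\le(h/H)^ne^{Cq}\le e^{Cq-10qh}\quad\text{on }[t,t+h].$$
This is a contradiction once $q_*$, and hence $h$, is large. The claim follows.

On the disc $|z-t|\le3h$ we have $|\delta(z)|\le e^{-7qh}$ and $|\cos\Psi(z)|\le e^{4qh}$. So $|a(z)|\le1$, and (19) gives $|g(z)|\le e^{Cq}$. Apply Jensen's formula on the disc of radius $2h$ about $t'$. It shows that $g$ has at most $(Cq+10qh)/\log2\le Cqh$ zeros in $[t,t+h]$.

Cover $[0,L]$ by consecutive intervals of this form. By (6), $K\le Cq(L)(L+h(L))$. Together with $I=\log L+O(1)$, this proves Theorem 2. ∎

### More dimensions

For Theorem 3 take $\omega=1$ and $\varepsilon=L^{-A}$. Since $\mathbf e\cdot\mathbf e'=0$ and $|\mathbf e'|\le\lceil L\rceil^d$, the Fisher metric $(1+s^2|\mathbf e'|^2)\,dt^2+ds^2$ has the stated form. The width is constant, so $K$ is finite and condition 1 holds.

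Let $\Lambda=cL^{2/3}$ and $B=\sqrt{2\Lambda}$, with $c$ so small that $\Lambda B\le c_0L/4$. We check the other two conditions, with constants depending only on $d$.

For $x\in[0,L]$ and $r\le1/\varepsilon$, (9) bounds $|u|$ by a constant, so $u^2+w^2\le Cuw$. The region $r>1/\varepsilon\ge L$ contributes at most $Ce^{-L}$. This is condition 2. Condition 3 follows from
$$\int(S_2-B^2S)_+\,dk\le\sum_nc_n\int_{|\xi|>B}\xi^2e^{-\xi^2}d\xi\le Ce^{-\Lambda}.$$

Take $Q=\sqrt\Lambda/2$ and $N=\lfloor c'\Lambda/\log L\rfloor$. Choose $c'=c'(d,A)$ so small that $(CN/\varepsilon^2)^{dN}\le e^{\Lambda/8}$.

Suppose $m\ne0$ and $\max|m_j|<N$. The first nonzero $m_j$ is not divisible by $\lceil L\rceil$. Hence $m\cdot\boldsymbol\omega$ is a nonzero multiple of $\lceil L\rceil$, and Lemma 5 applies.

The second term of (15) is at most $CB^{5/2}e^{-\Lambda/4}$, which is smaller than $1/(QN^d)$ for large $L$. Now (16) gives
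$$K\ge cLQN^d\gtrsim L^{4/3}\big(L^{2/3}/\log L\big)^d.\qquad∎$$

## 5 Conclusion

A parameter can be irrelevant to the information and still control the number of atoms. In our examples the capacity barely changes, and the prior moves to the edges of the short direction, as [1, 3] anticipate. But the slope $\zeta$ is no longer fixed at $3/4$. It can be anything from $1/2$ to the absolute bound $1$, and with more data dimensions the ratio $I/\log K$ can be made arbitrarily small. Any extension of (1) to models with irrelevant parameters must therefore assume more than that these parameters are short and the Fisher metric is nearly flat.

Our limit is that of a long ribbon, whose number of turns grows with $L$. It concerns the regime $L_1\lesssim1\ll L_2$. It does not address infinitely many repetitions of one fixed compact model, where the width eventually becomes relevant too. The counts also refer to the exact optimum: a prior confined to the axis loses at most $\max a^2/2$ of the capacity.

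For constant width we have proved only a lower bound. Theorem 2 shows that the order $L^2/\log^2L$ is attained after an analytic corrugation that dies out along the ribbon. We expect this order without the corrugation as well, and we expect the 4/3 law to return when $\log(1/\varepsilon)\gg L^{1/3}$. Neither of these statements is proved here.
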